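\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}

\title{Short Proofs of Convergence and Kernel Asymptotics\\ for Contractive Neural Fields with Time-Periodic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolelli and Prandi showed that an Amari-type neural field with a $1$-Lipschitz firing rate, an interaction kernel of $L^1$ norm less than one, and a bounded time-periodic input converges exponentially to a unique periodic state. We derive this theorem, in every $L^p$ and with the same rate and constant, from a single inequality. Neither the Cauchy theory, nor the Poincar\'e map, nor Gronwall's lemma is needed. We then consider their approximation of the response kernel of the linear one-dimensional equation with difference-of-Gaussians interactions. Its printed statement needs sign corrections. We prove the corrected formula by one contour shift, with an exponentially small remainder and no rationality assumption on the variances. A convexity argument shows that the principal pole lies strictly closer to the real axis than all the others, up to symmetry.
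\end{abstract}

\section{Introduction}

Neural fields describe the averaged activity of cortical tissue. Tamekue, Prandi and Chitour \cite{TPC1,TPC2} used them to model illusions caused by static images, and Bolelli and Prandi \cite{BP} extended the analysis to flickering ones. The model is the Amari-type equation
\begin{equation}\label{eq:nf}
\frac{\partial u}{\partial t}=-u+\omega*f(u)+I,
\end{equation}
with interaction kernel $\omega$, firing rate $f$ and time-periodic input $I$.

The main theorem of \cite{BP} (Theorem~2.3 there) states that, if $\|\omega\|_1<1$ and $f$ is $1$-Lipschitz with $f(0)=0$, all solutions approach a unique periodic one at the rate $1-\|\omega\|_1$. Its proof solves the Cauchy problem, compares trajectories by Gronwall's lemma, and finds a fixed point of the Poincar\'e map. Contraction theory likewise starts from the flow and an estimate between trajectories \cite{LS,RBS,SS}. Another route, common for neural networks, constructs the distinguished solution by a fixed point argument and proves its stability separately \cite{ZL,Ch}.

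Here one computation gives existence, uniqueness and the rate. In the norm weighted by $e^{(1-\|\omega\|_1)t}$, the variation of constants formula is bounded by a convex combination of its two arguments, and the theorem follows by using this bound twice. The tools are classical. Exponential weights go back to Bielecki \cite{Bi}, fixed point methods for stability are the subject of \cite{Bu}, and feeding the final value back as initial datum is a familiar device for periodic problems. The gain is that no other estimate is needed.

The applications in \cite{BP} rest on a second result (Theorem~3.14 there). It approximates the response kernel by the contribution of one pole when $f$ is linear, the space is one-dimensional, and $\omega$ is a difference of Gaussians. Following the static computation in \cite[Theorem~B.1]{TPC1}, the proof splits the kernel in two, expands both parts in infinite residue series along growing semicircles, bounds all the residues, and estimates the tails. The last step requires the principal pole to be strictly lower than the others, which is not established there.

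We replace the series by the standard shift of the Fourier integral to a horizontal line \cite[Chapter~4]{St}, and we prove the missing fact about the poles. For the latter we adapt the known description of two branches of the Lambert function through their difference (see \cite{JJ}). The resulting formula has a smaller remainder under fewer assumptions. It differs from the printed one by signs, as explained in Remark~\ref{rem:signs}.

\subsection{Structure of the paper}

Section~\ref{sec:general} contains the complete proof of the convergence theorem. Section~\ref{sec:linear} treats the response kernel. The location of its principal pole is proved in Appendix~\ref{app}. No result of \cite{BP} is used in the proofs.

\subsection*{Notation}

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\R^d)$, where $1\le p\le\infty$. Measurability and integrals of $L^p$-valued functions are in the sense of Bochner. The Fourier transform is $\hat u(\xi)=\int u(x)e^{-2\pi i\langle x,\xi\rangle}dx$. The Dirac mass at the origin is $\delta$, and $\Arg$, $\Log$ denote principal values.

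\section{The nonlinear model with periodic input}\label{sec:general}

Throughout this section we assume that:
\begin{enumerate}
\item $\omega\in L^1(\R^d)$ and $q:=\|\omega\|_1<1$;
\item $f:\R\to\R$ is $1$-Lipschitz and $f(0)=0$;
\item $I\in L^\infty([0,\infty);L^p)$.
\end{enumerate}
A solution of \eqref{eq:nf} is a locally absolutely continuous $L^p$-valued function that is differentiable and satisfies the equation at almost every time.

\subsection{The basic inequality}

For $a\in L^p$ and a continuous $L^p$-valued function $u$, set
\[
S(a,u)(t)=e^{-t}a+\int_0^te^{s-t}\bigl[\omega*f(u(s))+I(s)\bigr]\,ds .
\]
Multiplying \eqref{eq:nf} by $e^t$ and integrating shows that $u$ is a solution if and only if $u=S(u(0),u)$. Give $C([0,\tau];L^p)$ the complete norm
\[
N_\tau(u)=\max_{0\le t\le\tau}e^{(1-q)t}\|u(t)\|_p .
\]
By Young's inequality, $\|\omega*[f(u(s))-f(v(s))]\|_p\le qe^{(q-1)s}N_\tau(u-v)$ for $s\le\tau$. Since $e^{-qt}\int_0^tqe^{qs}ds=1-e^{-qt}$, we get, for $0\le t\le\tau$,
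\begin{equation}\label{eq:basic}
e^{(1-q)t}\|S(a,u)(t)-S(b,v)(t)\|_p\le e^{-qt}\|a-b\|_p+(1-e^{-qt})N_\tau(u-v).
\end{equation}

\subsection{The attractive periodic solution}

\begin{theorem}\label{thm:main}
Under assumptions 1--3, let $I$ be $T$-periodic, with $T>0$. Then \eqref{eq:nf} has exactly one $T$-periodic solution $u^\star$, and every solution $u$ satisfies
\begin{equation}\label{eq:decay}
\|u(t)-u^\star(t)\|_p\le e^{-(1-\|\omega\|_1)t}\|u(0)-u^\star(0)\|_p,\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
We have $\|u(T)-v(T)\|_p\le e^{-(1-q)T}N_T(u-v)$. Hence, by \eqref{eq:basic}, the map $u\mapsto S(u(T),u)$ is a contraction of $C([0,T];L^p)$, with constant $1-e^{-qT}(1-e^{-(1-q)T})<1$. Its fixed point takes the same value at $0$ and $T$ and solves \eqref{eq:nf} on $[0,T]$. It therefore extends to a $T$-periodic solution $u^\star$.

Let $u$ be any solution and $\tau>0$. At a time $t$ where the maximum $M=N_\tau(u-u^\star)$ is attained, \eqref{eq:basic} reads
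\[
M\le e^{-qt}\|u(0)-u^\star(0)\|_p+(1-e^{-qt})M .
\]
Thus $M\le\|u(0)-u^\star(0)\|_p$ for every $\tau$, which is \eqref{eq:decay}. If $u$ is also $T$-periodic, then $u-u^\star$ is periodic and tends to zero, so it vanishes.
\end{proof}

\begin{remark}
Well-posedness of the Cauchy problem was not used, but it also follows from \eqref{eq:basic}. Taking $a=b$ shows that $S(a,\cdot)$ is a contraction on every interval $[0,\tau]$.
\end{remark}

\section{Response kernels in the linear case}\label{sec:linear}

\subsection{Decomposition into harmonics}

In the setting of Theorem~\ref{thm:main}, let $f(s)=s$ and $T=2\pi$. Write $u^\star_\ell$ and $I_\ell$ for the Fourier coefficients in time, and put $\mu=1+i\ell$. Integrating \eqref{eq:nf} against $e^{-i\ell t}$ gives $\mu u^\star_\ell-\omega*u^\star_\ell=I_\ell$. Since $\|\omega\|_1<|\mu|$, a Neumann series yields $u^\star_\ell=I_\ell+K_\ell*I_\ell$, where
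\begin{equation}\label{eq:K}
1+\hat K_\ell=\frac1{1+i\ell-\hat\omega}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:G}
K_\ell=\Bigl(\frac1\mu-1\Bigr)\delta+G_\ell,\qquad
\hat G_\ell=\frac{\hat\omega}{\mu(\mu-\hat\omega)} .
\end{equation}
In particular, $K_\ell=G_\ell$ away from the origin. For a general period, $\ell$ is replaced by $2\pi\ell/T$, so we allow any $\ell\in\R$.

\subsection{Asymptotics of the 1D kernels}

From here on, $d=1$, the kernel $K_\ell$ is defined by \eqref{eq:K}, and our only assumption is that
\begin{equation}\label{eq:dog}
\hat\omega(\xi)=e^{-2\pi^2\sigma_1^2\xi^2}-ke^{-2\pi^2\sigma_2^2\xi^2},
\qquad 0<\sigma_1<\sigma_2,\quad k\ge1 .
\end{equation}
The further conditions $\sigma_1^2/\sigma_2^2\in\mathbb Q$, $\sigma_1\sqrt k\le\sigma_2$ and $\|\omega\|_1<1$ of \cite{BP} are not needed. The function $\hat G_\ell$ is meromorphic, and its set of poles is
\[
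P_\ell=\{z\in\C:\hat\omega(z)=1+i\ell\}=-P_\ell=\overline{P_{-\ell}},
\]
where the bar denotes complex conjugation.

\begin{proposition}\label{prop:pole}
Assume \eqref{eq:dog} and let $\ell\ge0$. There is $z_0\in P_\ell$ with $\Re z_0>0$, $\Im z_0>0$ and $\hat\omega'(z_0)\ne0$, such that
\[
P_\ell\cap\{|\Im z|\le\Im z_0\}=
\begin{cases}
\{\pm z_0\},&\ell>0,\\
\{\pm z_0,\pm\bar z_0\},&\ell=0.
\end{cases}
\]
\end{proposition}

The proof is in Appendix~\ref{app}. Note that $z_0$ is the lowest point of $P_\ell\cup P_{-\ell}$ in the open first quadrant, that is, the principal pole of \cite{BP}.

\begin{theorem}\label{thm:kernel}
Assume \eqref{eq:dog} and let $\ell\in\R$. Let $z_0$ be given by Proposition~\ref{prop:pole} for $|\ell|$, and put $c_0=\hat\omega'(z_0)$ and $\phi=\Arg(-i/c_0)$. There is $\eta>0$ such that, for $x\neq0$,
\[
\frac{|c_0|}{2\pi}\,e^{2\pi|x|\Im z_0}K_\ell(x)=
\begin{cases}
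e^{\,i\sgn(\ell)(2\pi|x|\Re z_0+\phi)}+O(e^{-\eta|x|}),&\ell\ne0,\\[3pt]
2\cos(2\pi|x|\Re z_0+\phi)+O(e^{-\eta|x|}),&\ell=0 .
\end{cases}
\]
Both $\eta$ and the implied constant depend only on $\omega$ and $\ell$. In particular, the remainder is $O(1/|x|)$.
\end{theorem}

\begin{proof}
Since $G_\ell$ is even and $G_{-\ell}=\overline{G_\ell}$, we may take $x>0$ and $\ell\ge0$. In any horizontal strip of finite width, $\hat\omega(z)$ has uniform Gaussian decay as $|\Re z|\to\infty$. So the strip contains finitely many points of $P_\ell$, and $\hat G_\ell$ has the same decay there. By Proposition~\ref{prop:pole}, we can choose $h>\Im z_0$ such that the only poles with $0\le\Im z\le h$ are $z_0$ and, if $\ell=0$, $-\bar z_0$.

Move the integral $K_\ell(x)=\int_\R\hat G_\ell(\xi)e^{2\pi ix\xi}d\xi$ to the line $\R+ih$, where it is $O(e^{-2\pi hx})$. By the residue theorem, the simple pole $z_0$ contributes
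\[
-\frac{2\pi i}{c_0}e^{2\pi ixz_0}
=\frac{2\pi}{|c_0|}\,e^{-2\pi x\Im z_0}\,e^{i(2\pi x\Re z_0+\phi)} .
\]
If $\ell=0$, the pole $-\bar z_0$ contributes the complex conjugate, because $\hat\omega'(-\bar z_0)=-\bar c_0$. This proves the formula with $\eta=2\pi(h-\Im z_0)$.
\end{proof}

\begin{remark}\label{rem:signs}
Theorem~\ref{thm:kernel} corrects the printed form of \cite[Theorem~3.14]{BP} as follows.
\begin{enumerate}
\item The expression $(i\ell-\hat\omega)/(1+i\ell-\hat\omega)$ given there for $\hat K_\ell$ is the negative of the one required by \eqref{eq:K}, an identity also stated there. For that expression, our theorem holds with $\phi+\pi$ in place of $\phi$.
\item The phase is written there as $\arctan(\Re c_0/\Im c_0)$. This agrees with $\phi$ modulo $\pi$, and our definition fixes the branch.
\item For $\ell\neq0$, the exponent is printed with $-\sgn(\ell)$. Since $\Re z_0>0$, Theorem~\ref{thm:kernel} shows that this sign fails for every choice of the constant phase.
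\end{enumerate}
The signs can be checked by hand when $\hat\omega(z)=e^{-z^2}-e^{-2z^2}$. The set $P_1$ is given by $e^{-z^2}\in\{1-i,i\}$. Its lowest point in the upper half-plane has $z^2=-\frac12\log2+\frac{i\pi}4$, and so has positive real part. For $\ell=0$ one finds $z_0=\sqrt{\pi/3}\,e^{i\pi/4}$, $|c_0|=2\sqrt\pi$ and $\phi=\pi/12$, which is the leading term of \cite[Theorem~B.1]{TPC1}.
\end{remark}

\section{Conclusions}

Under assumptions 1--3, existence, uniqueness and exponential attractivity of the periodic state all follow from \eqref{eq:basic}. For the linear equation with the kernel \eqref{eq:dog}, the response kernel at each frequency is asymptotic to a single damped spatial oscillation. Its half-wavelength is $1/(2\Re z_0)$, the quantity that \cite{BP} interprets as the width of the illusory stripes. The full residue series of \cite{BP} is not needed for this, and we make no claim about it.

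\appendix
\section{Technical results: the principal pole}\label{app}

Fix $\ell\ge0$, and put $\theta=\sigma_1^2/\sigma_2^2\in(0,1)$ and $w=-2\pi^2\sigma_2^2\bar z^{\,2}$. Then $z\in P_\ell$ if and only if
\begin{equation}\label{eq:F}
F(w):=ke^w-e^{\theta w}=-1+i\ell .
\end{equation}
Moreover,
\begin{equation}\label{eq:height}
\Im w=4\pi^2\sigma_2^2\,\Re z\,\Im z,\qquad |w|+\Re w=4\pi^2\sigma_2^2(\Im z)^2 .
\end{equation}
We first find the root that minimizes $|\Im w|$, and then show that it minimizes $|w|+\Re w$.

\begin{lemma}\label{lem:first}
Equation \eqref{eq:F} has a simple root $w_0$ with $0<\Im w_0<\pi/(1-\theta)$ such that $|\Im w|>\Im w_0$ for every other root $w$, except for $w=\bar w_0$ when $\ell=0$.
\end{lemma}

\begin{proof}
Suppose that $|F(w)|\ge1$, and let $X(w)=ke^w/F(w)$. Since
\[
|F(w)-ke^w|=e^{\theta\Re w}\le\max(1,e^{\Re w})\le\max(|F(w)|,|ke^w|),
\]
we have $|1-X|^2<1+|X|^2$. Thus
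\begin{equation}\label{eq:pos}
\Re X>0\quad\text{and}\quad\Re\frac{F'}F=\theta+(1-\theta)\Re X>0
\qquad\text{wherever }|F|\ge1 .
\end{equation}
In particular, all roots of \eqref{eq:F} are simple.

Write $-1+i\ell=Re^{i\psi_0}$, with $R\ge1$ and $0<\psi_0\le\pi$. For fixed $y$, the function $r\mapsto|F(r+iy)|$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. By \eqref{eq:pos}, its derivative is positive wherever its value is $R$. So it takes this value at exactly one point $r(y)$, and $r$ is even and smooth. On the curve $w(y)=r(y)+iy$ we have $F=Re^{i\psi(y)}$, where
\[
\psi(y)=y-\Arg X(w(y))
\]
is smooth and odd, and $i\psi'=w'F'/F$ never vanishes. At $y=\pi/(1-\theta)$ the number $X$ is real, so $\psi(y)=y>\pi$. Hence $\psi$ is strictly increasing and equals $\psi_0$ at some $y_0\in(0,\pi/(1-\theta))$.

Take $w_0=w(y_0)$. Any other root has $\psi=\psi_0+2\pi n$ with $n\in\Z\setminus\{0\}$. Then $|\psi|>\psi_0$, and so $|y|>y_0$, unless $\psi_0=\pi$ and $n=-1$. This is the stated exception.
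\end{proof}

Two distinct solutions of $we^w=c\ne0$ with difference $D$ are $D/(1-e^D)$ and $De^D/(1-e^D)$. The next proof uses an averaged form of this identity.

\begin{lemma}\label{lem:convex}
If $w_1$ is a root of \eqref{eq:F} with $\Re w_1<\Re w_0$, then $|w_1|+\Re w_1>|w_0|+\Re w_0$.
\end{lemma}

\begin{proof}
Let $D=w_0-w_1$ and $\Delta=\Re D>0$. We must show that $\zeta=w_0$ satisfies
\begin{equation}\label{eq:hyp}
|\zeta-D|>|\zeta|+\Delta .
\end{equation}
After squaring, this is equivalent to $Q(\zeta)<(\Im D)^2$, where $Q(\zeta)=2\Delta|\zeta|+2\Re(\zeta\bar D)$.

The equality $F(w_0)=F(w_1)$ gives $ke^{(1-\theta)w_0}=(1-e^{-\theta D})/(1-e^{-D})$. Since $\Re(1-e^{-tD})>0$ for $t>0$, taking logarithms yields
\begin{equation}\label{eq:avg}
\log k+(1-\theta)w_0=\Log(1-e^{-\theta D})-\Log(1-e^{-D})=\int_\theta^1\zeta_t\,dt,
\qquad\zeta_t=\frac D{1-e^{tD}} .
\end{equation}
No multiple of $2\pi i$ appears, because both sides of the first equality have imaginary part in $(-\pi,\pi)$. As $w_0$ is not real, \eqref{eq:avg} shows that $D$ is not real. Therefore
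\[
\frac1{|\zeta_t|}=\Bigl|\int_0^te^{sD}ds\Bigr|<\int_0^te^{s\Delta}ds=\frac{e^{t\Delta}-1}\Delta .
\]
Since $\zeta_t-D=e^{tD}\zeta_t$, this says that each $\zeta_t$ satisfies \eqref{eq:hyp}. Finally, $Q(-\log k)=0$ because $k\ge1$, so \eqref{eq:avg} and the triangle inequality give
\[
(1-\theta)Q(w_0)\le\int_\theta^1Q(\zeta_t)\,dt<(1-\theta)(\Im D)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pole}]
Let $w$ be a root of \eqref{eq:F} other than $w_0$ and $\bar w_0$. Then $|w|+\Re w>|w_0|+\Re w_0$. If $\Re w<\Re w_0$, this is Lemma~\ref{lem:convex}. Otherwise it follows from Lemma~\ref{lem:first}, because $\sqrt{r^2+y^2}+r$ is nondecreasing in $r$ and strictly increasing in $|y|$. Also, $\bar w_0$ is a root exactly when $\ell=0$.

By \eqref{eq:height}, the root $w_0$ corresponds to a pair $\pm z_0$ with $z_0$ in the open first quadrant, and the poles with $|\Im z|\le\Im z_0$ are those listed. Lastly, $\hat\omega'(z_0)=4\pi^2\sigma_2^2z_0\overline{F'(w_0)}\ne0$.
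\end{proof}

\end{document}
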